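\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gto}{\xrightarrow{\,G\,}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title{Nonlocal Control of a Diffusion Matrix at Vanishing Range: Optimal Bounds, Limit Problem and Existence for Control-Affine Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-independent control, paid for per unit volume, acts on the drift and on the diffusion matrix of a Fokker-Planck equation through convolution with a kernel. We ask what a prescribed diffusion costs when the kernel concentrates at a point. For time-independent, uniformly elliptic generators that are affine in a scalar control and have Lipschitz diffusion coefficients, we answer this question in every dimension and for any anisotropy. The limits of oscillating controls are characterized by two explicit inequalities and are all attained by simple laminates. The optimal values converge to the minimum of a local problem, in which the convex control cost is replaced by its convex envelope in a projective variable. We derive a maximum principle for this problem. For constant coefficients, zero drift and linear-quadratic cost, we give a necessary and sufficient condition for the unrelaxed local problem to be solvable for all data. With quadratic cost, the condition is that the control cannot lower the variance by more than one third in any direction. Finally, in dimension at least three we construct a diffusion matrix, not affine in the control, for which a periodic control is strictly cheaper than all laminates with the same effective matrix.
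\end{abstract}

\paragraph{MSC:} 49J20; 49J45; 49K20; 35B27; 35Q84; 60J60

\section{Introduction}

Suppose that a population is steered by modifying its habitat, and that the price depends on the volume that is modified. Individuals linger where they diffuse slowly, so the time during which they feel the control is not proportional to what is paid for it. If the control has a short range, this can be exploited by arranging it in fine patterns. When the control changes the diffusion differently in different directions, the geometry of the pattern matters too. \emph{Which diffusions can such patterns produce, and what is the least price of each?}

We study this question for the problem of Ani\c{t}a and Di Persio \cite{AD}, with a kernel of range $\eps$:
$$\underset{u\in\U}{\rm Minimize}\quad J_\eps(u)=\Phi(S_\eps u)+\int_\omega h(u(x))\,dx. \leqno{\bf (P_\eps)}$$
Here $\omega\subset\R^d$ is nonempty, open and bounded, and $T,M_0>0$. We denote by $\V$ the set of measurable functions $v:\R^d\to[0,M_0]$, and by $\U$ the set of those that vanish outside $\omega$. We put
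$$S_\eps u=\eps^{-d}K(\cdot/\eps)*u\quad(\eps>0),\qquad S_0u=u,$$
and, with $Q_T=(0,T)\times\R^d$,
$$\Phi(v)=\int_{Q_T}G\rho^v\,dx\,dt+\langle\rho^v(T),G_T\rangle_{H^{-1},H^1},$$
where $\rho^v$ solves
\begin{equation}\label{FP}
\partial_t\rho=-\nabla\cdot\big(b(x,v(x))\rho\big)+\tfrac12\partial_{ij}\big(q_{ij}(x,v(x))\rho\big)\ \text{ in }Q_T,\qquad\rho(0)=\rho_0 .
\end{equation}
Repeated indices are summed. Function spaces and integrals are over $\R^d$ unless another set is shown.

Sections 2--5 use the following hypotheses.
\begin{itemize}
\item[\bf(H1)] $b(x,s)=b_0(x)+sb_1(x)$, with $b_0,b_1\in L^\infty(\R^d;\R^d)$.
\item[\bf(H2)] $q(x,s)=q_0(x)+sq_1(x)$, where $q_0,q_1$ are bounded Lipschitz fields of symmetric matrices, and $q(x,s)\ge\gamma I$ on $\R^d\times[0,M_0]$ for some $\gamma>0$.
\item[\bf(H3)] $\rho_0\in L^2$ is a probability density, and $G\in L^2(Q_T)$, $G_T\in H^1$ are nonnegative.
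\item[\bf(H4)] $h:[0,M_0]\to[0,+\infty)$ is convex and continuous, with $h(0)=0$. The kernel $K\in W^{1,1}$ is nonnegative and has integral $1$.
\end{itemize}
The generator associated with $v\in\V$ is
$$L_v=L_0+vL',\qquad L_0=\tfrac12q_0:D^2+b_0\cdot\nabla,\qquad L'=\tfrac12q_1:D^2+b_1\cdot\nabla .$$
Let $\W=L^2(0,T;H^2)\cap H^1(0,T;L^2)\subset C([0,T];H^1)$.
\vspace{2mm}

\noindent{\bf Definition.} A weak solution to (\ref{FP}) is a function $\rho\in L^2(Q_T)$, together with an element $\rho(T)\in H^{-1}$, such that
\begin{equation}\label{weak}
\langle\rho(T),\varphi(T)\rangle-\int\rho_0\varphi(0)\,dx=\int_{Q_T}\rho\,(\partial_t\varphi+L_v\varphi)\,dx\,dt,\qquad\forall\varphi\in\W .
\end{equation}

For $\eps>0$ the function $v=S_\eps u$ is Lipschitz, and the variational solution used in \cite{AD} satisfies (\ref{weak}). Equation (\ref{FP}) is the forward equation of the diffusion $dX=b(X,v(X))dt+q(X,v(X))^{1/2}dW$.

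The anisotropy enters our results only through the extreme eigenvalues of $q_0^{-1}q_1$:
$$\lambda(x,\xi)=\frac{q_1(x)\xi\cdot\xi}{q_0(x)\xi\cdot\xi},\qquad\lambda_-(x)=\min_{|\xi|=1}\lambda(x,\xi),\qquad\lambda_+(x)=\max_{|\xi|=1}\lambda(x,\xi).$$
By (H2), $\lambda_\pm$ are bounded and Lipschitz, and $1+\lambda_\pm M_0$ is bounded away from zero. For $\lambda>-1/M_0$ and a probability measure $\nu$ on $[0,M_0]$, set
$$r_\lambda(s)=\frac{s}{1+\lambda s},\qquad\M_\lambda(\nu)=r_\lambda^{-1}\Big(\int r_\lambda\,d\nu\Big)=\frac{\int s(1+\lambda s)^{-1}d\nu}{\int(1+\lambda s)^{-1}d\nu}.$$
The function $r_\lambda$ is increasing. We prove that controls oscillating with local distribution $\nu_x$ can produce the generator $L_v$ in the limit for every $v$ between $\M_{\lambda_+}(\nu_x)$ and $\M_{\lambda_-}(\nu_x)$, and no other generator. The least price of the value $s$ at the point $x$ is then
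\begin{equation}\label{hsharp}
h^\sharp(x,s)=\big(h\circ r_{\lambda_-(x)}^{-1}\big)^{**}\big(r_{\lambda_-(x)}(s)\big),
\end{equation}
where $**$ denotes the convex envelope on $[0,r_{\lambda_-(x)}(M_0)]$. Although $h$ is convex, $h^\sharp$ may be strictly smaller. The limit of $(P_\eps)$, for every kernel as in (H4), is
$$\underset{u\in\U}{\rm Minimize}\quad J^\sharp(u)=\Phi(u)+\int_\omega h^\sharp(x,u(x))\,dx. \leqno{\bf (P^\sharp)}$$
\vspace{2mm}

For a fixed kernel, existence and a maximum principle were obtained in \cite{AD}, and the operator $(I-\Delta)^{-1}$ was treated in \cite{AD2}. Both papers use the compactness of the smoothing operator, which is lost as $\eps\to0$. The case $Su=u$ is raised at the end of \cite{AD} for a model in which the drift and the volatility are proportional to $u$, with the expectation that the states follow the weak limit of the controls. That model is degenerate and is not covered by (H2). In our setting the states do not in general follow the weak limit.

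In periodic homogenization of nondivergence operators, the coefficients are averaged against an invariant density (Bensoussan, Lions and Papanicolaou \cite{BLP}). General $G$-limits were studied by Zhikov and Sirazhudinov \cite{ZS} and by Krylov \cite{Kr}; see also \cite{ACD}. From this literature we take the use of a positive adjoint solution to identify the limit. Matrices of the form $C+a(x)M$ occur in the study of convergence rates by Guo, Sprekeler and Tran \cite{GST}, and by Sprekeler \cite{Sp} for measurable $a$ under the Cordes condition. For $d\ge3$, general measurable coefficients do not determine a unique diffusion \cite{Na}. We avoid the Cordes condition by means of the acute angle inequality of Ladyzhenskaya and Sobolevskii, which Brezis and Evans \cite{BE} applied to Bellman equations with two operators.

If $q_1$ is a scalar multiple of $q_0$, then $\lambda_-=\lambda_+$ and our bounds reduce to the harmonic mean familiar from time changes. In the plane, for constant $q_0,q_1$, their periodic version can be obtained by differentiating the equation and using the classical Wiener bounds. In general the invariant density is not explicit, and neither reduction is available. For arbitrary uniformly elliptic coefficients, occupation time and volume are related by power-type estimates (Fabes and Stroock \cite{FS}; see \cite{CTW} for recent work on sharp maximum estimates). To our knowledge, the exact relation for prescribed anisotropic phases in general dimension has not been determined before.

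The overall strategy is that of Murat and Tartar for optimal design in divergence form \cite{Ta,MT}: bounds come from compensated compactness, and layered structures (laminates) attain them. In divergence form, laminates do not always suffice. Milton \cite[Section 31.9]{Mi} showed this in elasticity using the example of \v{S}ver\'ak \cite{Sv}, and \cite{Bo} contains recent results on conductivity. Section 6 brings \v{S}ver\'ak's example to the nondivergence problem.
\vspace{2mm}

Section 2 characterizes the limits of oscillating controls. Section 3 identifies the limit problem and deduces existence results, and Section 4 contains the maximum principle. In Section 5 we find the exact existence threshold in a hedging model with constant coefficients. Section 6 shows that laminates can fail without affine dependence on the control, and Section 7 lists what remains open.

\section{Limits of oscillating controls}

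\begin{lemma}\label{L1}
There exist $\kappa_0,C>0$ such that, for all $v\in\V$ and $\kappa\ge\kappa_0$, the maps
$$\W\ni\varphi\mapsto(\partial_t\varphi+L_v\varphi,\varphi(T))\in L^2(Q_T)\times H^1,\qquad\kappa-L_v:H^2\to L^2$$
are isomorphisms whose inverses have norm at most $C$. The operator $R^v_\kappa=(\kappa-L_v)^{-1}$ preserves nonnegativity.
\end{lemma}

\begin{proof}
Let $A,B$ be bounded, Lipschitz, uniformly positive definite matrix fields. Denoting derivatives of $\varphi$ by subscripts, we have
$$\varphi_{ij}\varphi_{kl}-\varphi_{ik}\varphi_{jl}=\partial_j(\varphi_i\varphi_{kl})-\partial_k(\varphi_i\varphi_{jl}),\qquad A_{ij}B_{kl}\varphi_{ik}\varphi_{jl}\ge c|D^2\varphi|^2 .$$
Integration by parts and Young's inequality give
\begin{equation}\label{angle}
\int(A:D^2\varphi)(B:D^2\varphi)\ge c\|\varphi\|_{H^2}^2-C\|\varphi\|_{H^1}^2,\qquad\varphi\in H^2 .
\end{equation}
Take $A=q(\cdot,0)$, $B=q(\cdot,M_0)$ and $\Lambda\varphi=\nabla\cdot((A+B)\nabla\varphi)-\varphi$. For real $a,a'$ and $\theta\in[0,1]$ we have $((1-\theta)a+\theta a')(a+a')\ge aa'$. With $\theta=v(x)/M_0$, this and (\ref{angle}) yield
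\begin{equation}\label{coer}
\int L_v\varphi\,\Lambda\varphi\ge c\|\varphi\|^2_{H^2}-C\|\varphi\|^2_{H^1},
\end{equation}
uniformly in $v$. The quantity $-\int\varphi\Lambda\varphi$ is equivalent to $\|\varphi\|_{H^1}^2$. Multiplying the parabolic equation by $\Lambda\varphi$ and using Gronwall's lemma, we get the first a priori bound. Multiplying the elliptic equation by $-\Lambda\varphi$, we get the second. By (\ref{angle}), inequality (\ref{coer}) also holds for $\Delta$, hence for $(1-\tau)\Delta+\tau L_v$, $\tau\in[0,1]$. Surjectivity follows by the method of continuity.

If $v$ is Lipschitz, we write $L_v$ in divergence form and test with the negative part of the solution. This shows that $R^v_\kappa\ge0$ for large $\kappa$, depending on $v$. The series $R^v_{\kappa-\delta}=\sum_{j\ge0}\delta^j(R^v_\kappa)^{j+1}$, with $0\le\delta\le1/(2C)$, extends this to all $\kappa\ge\kappa_0$ in finitely many steps. Finally, if $v_n\to v$ a.e., then
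$$R_\kappa^{v_n}g-R^v_\kappa g=R_\kappa^{v_n}\big((v_n-v)L'R^v_\kappa g\big)\longrightarrow0\quad\text{in }H^2,$$
so the general case follows by mollification.
\end{proof}

By transposition, (\ref{FP}) has a unique weak solution for every $v\in\V$. Let $p^v\in\W$ be the solution to
$$\partial_tp+L_vp=-G,\qquad p(T)=G_T .$$
Using $p^v$ and $p^u$ as test functions in (\ref{weak}), we obtain for $u,v\in\V$
\begin{equation}\label{incr}
\Phi(v)=\int\rho_0\,p^v(0),\qquad\Phi(v)-\Phi(u)=\int_{Q_T}\rho^v\,(v-u)\,L'p^u .
\end{equation}

Fix $g_0(x)=e^{-|x|^2}$, and let $m^v\in L^2$ be the unique function such that
\begin{equation}\label{m}
\int m^v(\kappa_0\varphi-L_v\varphi)=\int g_0\varphi,\qquad\forall\varphi\in H^2 .
\end{equation}
It plays the role of a discounted occupation density. Its norm is bounded uniformly in $v$. Moreover $m^v>0$ a.e., since $\int_Em^v=\int g_0R^v_{\kappa_0}1_E>0$ for every set $E$ of finite positive measure. We write $v_n\Gto v$ if
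$$m^{v_n}\wto m^v\quad\text{and}\quad v_nm^{v_n}\wto vm^v\qquad\text{weakly in }L^2 .$$
In this situation we abbreviate $m_n=m^{v_n}$, $w_n=v_nm_n$, $m=m^v$ and $w=vm$.

\begin{lemma}\label{L2}
This convergence makes $\V$ a compact metrizable space, and it is implied by convergence almost everywhere. If $v_n\Gto v$, then $\Phi(v_n)\to\Phi(v)$ and $\rho^{v_n}\wto\rho^v$ in $L^2(Q_T)$.
\end{lemma}

\begin{proof}
The map $v\mapsto(m^v,vm^v)$ is injective, with bounded range in $L^2\times L^2$. If $(m^{v_n},v_nm^{v_n})$ converges weakly to some pair $(m,w)$, then $0\le w\le M_0m$, so $w=vm$ with $v\in\V$. Equation (\ref{m}) is linear in this pair, hence $m=m^v$. Thus the range is weakly compact. If in addition $v_n\to\tilde v$ a.e., then $w=\tilde vm$, so $v=\tilde v$.

Now let $v_n\Gto v$. Along a subsequence, $p_n=p^{v_n}$ converges to some $p$ weakly in $\W$ and, by the Aubin-Lions lemma, strongly in $L^2(0,T;H^1_{loc})$. For $\psi\in C_c^\infty(Q_T)$, equation (\ref{m}) with $\varphi=\psi(t)p_n(t)$ gives
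\begin{align*}
\int_{Q_T}m_n\psi\,(\partial_tp_n+L_{v_n}p_n)={}&\int_{Q_T}(\kappa_0m_n-g_0)\psi p_n\\
&-\int_{Q_T}m_n\big[p_n\partial_t\psi+p_nL_{v_n}\psi+q(x,v_n)\nabla\psi\cdot\nabla p_n\big].
\end{align*}
The same identity holds for $(m,v,p)$. The right-hand sides converge, because $m_n$ and $w_n$ are multiplied only by strongly convergent factors. The left-hand side equals $-\int_{Q_T}m_n\psi G$. Therefore $m(\partial_tp+L_vp+G)=0$, and $p=p^v$ because $m>0$. By (\ref{incr}), $\Phi(v_n)\to\Phi(v)$. The sign of $G$ was not used, so taking $G_T=0$ and arbitrary $G$ gives $\rho^{v_n}\wto\rho^v$.
\end{proof}

The next lemma is an instance of Tartar's quadratic theorem \cite{Ta}. We include the proof because the coefficients are variable.

\begin{lemma}\label{L3}
Let $Q(x;m,w)$ be either of the quadratic forms
$$(m+\lambda_-(x)w)\,w,\qquad(m+\lambda_+(x)w)(M_0m-w).$$
If $v_n\Gto v$ and $\psi\in C_c^\infty$, then
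$$\limsup_{n\to\infty}\int\psi^2Q(x;m_n,w_n)\le\int\psi^2Q(x;m,w).$$
\end{lemma}

\begin{proof}
Both forms satisfy
\begin{equation}\label{cone}
Q(x;-\lambda,1)\le0\qquad\text{for }\lambda_-(x)\le\lambda\le\lambda_+(x).
\end{equation}
Put $Z_n=(X_n,Y_n)=\psi\,(m_n-m,w_n-w)$. Since $Z_n\wto0$, it suffices to prove that $\limsup\int Q(x;Z_n)\le0$.

Assume first that $\psi$ is supported in a ball $B(x_0;\delta)$. By (\ref{m}), the distributions $\partial_{ij}(q_0X_n+q_1Y_n)_{ij}$ are bounded in $H^{-1}$. They have a fixed compact support and tend weakly to $0$, so they tend to $0$ in $H^{-2}$. Freezing the coefficients at $x_0$ and taking Fourier transforms, we find that
$$e_n(\xi)=\hat X_n(\xi)+\lambda(x_0,\xi)\hat Y_n(\xi)\quad\text{satisfies}\quad\|e_n\|_{L^2}\le C\delta\|Z_n\|_{L^2}+o(1).$$
For $|\xi|\le1$ we have used that $\hat Z_n\to0$ pointwise and boundedly. Now $\hat Z_n=(-\lambda(x_0,\xi),1)\hat Y_n+(e_n,0)$. Plancherel's theorem and (\ref{cone}) give
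$$\int Q(x_0;Z_n)=\int\big[Q(x_0;{\rm Re}\,\hat Z_n)+Q(x_0;{\rm Im}\,\hat Z_n)\big]\le C\|e_n\|_{L^2}\|Z_n\|_{L^2}.$$
Hence $\int Q(x;Z_n)\le C\delta\|Z_n\|_{L^2}^2+o(1)$, with $C$ independent of $\psi$, $x_0$ and $\delta$.

A general $\psi^2$ is a finite sum of squares of smooth functions supported in balls of radius $\delta$. We add the resulting inequalities and let $\delta\to0$.
\end{proof}

A Young measure is a measurable family $\nu=(\nu_x)_{x\in\R^d}$ of probability measures on $[0,M_0]$. A sequence $\{v_n\}$ generates $\nu$ if $g(\cdot,v_n)\to\int g(\cdot,s)\,d\nu_\cdot(s)$ weakly-$*$ in $L^\infty$ for every bounded continuous $g$. Every sequence in $\V$ has a subsequence that generates a Young measure.

\begin{theorem}[Optimal bounds]\label{T1}
Assume (H1) and (H2). Let $\nu$ be a Young measure and $v\in\V$. There exists a sequence $\{v_n\}\subset\V$ that generates $\nu$ and satisfies $v_n\Gto v$ if and only if
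\begin{equation}\label{bounds}
\M_{\lambda_+(x)}(\nu_x)\le v(x)\le\M_{\lambda_-(x)}(\nu_x)\qquad\text{a.e. }x\in\R^d .
\end{equation}
If moreover $\nu_x=\delta_0$ outside $\omega$, the sequence can be chosen in $\U$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $f_n=m_n+\lambda_-w_n$ and $f=m+\lambda_-w>0$. The functions $y_n=w_n/f_n=r_{\lambda_-}(v_n)$ are nonnegative and converge weakly-$*$ to $\bar y=\int r_{\lambda_-}d\nu_x$. We have
$$0\le y_n(f_n-f)^2=f_nw_n-2fw_n+y_nf^2 .$$
Multiply by $\psi^2$, integrate and apply Lemma \ref{L3} to the first term. We obtain $0\le\int\psi^2(\bar yf^2-fw)$ for all $\psi\in C_c^\infty$. Thus $\bar y\ge w/f=r_{\lambda_-}(v)$, which is the upper bound.

For the lower bound, repeat the argument with $m_n+\lambda_+w_n$ in place of $f_n$ and $M_0m_n-w_n$ in place of $w_n$. Their ratio is
$$\frac{M_0-v_n}{1+\lambda_+v_n}=M_0-(1+\lambda_+M_0)\,r_{\lambda_+}(v_n)\ge0,$$
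and the conclusion is $\int r_{\lambda_+}d\nu_x\le r_{\lambda_+}(v)$.

\emph{Sufficiency.} The function $\lambda(x,\cdot)$ takes all values in $[\lambda_-(x),\lambda_+(x)]$, and $\M_\lambda(\nu_x)$ is continuous in $\lambda$. By Filippov's measurable selection lemma, there is a measurable field $\xi$ of unit vectors with
\begin{equation}\label{lam}
v(x)=\M_{\lambda(x,\xi(x))}(\nu_x).
\end{equation}

Suppose first that $\nu$ and $\xi$ are constant on each cube $D$ of a dyadic grid. On $D$ define the simple laminate $v_n(x)=V(nx\cdot\xi)$, where $V$ is $1$-periodic and has distribution $\nu$. This sequence generates $\nu$. Let $v_n\Gto v'$ along a subsequence.

For $g\in C([0,M_0])$, let $Z$ be a periodic solution to $Z''=g(V)-\int g\,d\nu$. We use $n^{-2}\psi(x)Z(nx\cdot\xi)$, with $\psi\in C_c^\infty(D)$, as a test function in (\ref{m}). All terms other than the one containing $Z''$ tend to zero. Dividing by $q_0\xi\cdot\xi$, we deduce that
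$$\big(1+\lambda(x,\xi)v_n\big)\,m_n\Big(g(v_n)-\int g\,d\nu\Big)\wto0\quad\text{in }L^2(D).$$
By uniform approximation with sums of products, this remains true for $g\in C(\overline D\times[0,M_0])$. The choice $g(x,s)=r_{\lambda(x,\xi)}(s)$ gives
$$v'm^{v'}=\big(1+\lambda(x,\xi)v'\big)\,m^{v'}\int r_{\lambda(x,\xi)}\,d\nu .$$
So $v'=v$, and by compactness the whole sequence converges to $v$.

In general, let $\nu^k$ be the average of $\nu$ on dyadic cubes of side $2^{-k}$. Let $\xi^k$ be the normalized average of $\xi$, or any unit vector if this average is zero. Define $v^k$ from $\nu^k,\xi^k$ by (\ref{lam}). For a.e. $x$ we have $\nu^k_x\wto\nu_x$ and $\xi^k(x)\to\xi(x)$, hence $v^k(x)\to v(x)$. By Lemma \ref{L2}, $v^k\Gto v$. Both this convergence and that of Young measures are metrizable, so a diagonal sequence has the required properties.

If $\nu_x=\delta_0$ outside $\omega$, replace $\nu^k$ by $\delta_0$ on the cubes not contained in $\omega$. Since $\omega$ is open, the a.e. convergence is preserved.
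\end{proof}

\noindent{\bf Remark.} Let a phase with matrix $B=q(x,M_0)$ occupy the volume fraction $\theta\in(0,1)$, and let $A=q(x,0)$ fill the rest. Then $\tau=v/M_0$ is the share of the occupation density carried by the phase $B$, and (\ref{bounds}) becomes
$$\lambda_{\min}(B^{-1}A)\le\frac{\tau/(1-\tau)}{\theta/(1-\theta)}\le\lambda_{\max}(B^{-1}A).$$
This holds for every geometry in every dimension, and every value in the interval occurs.

\section{The limit problem and existence of an optimal control}

By (\ref{hsharp}) and Carath\'eodory's theorem,
\begin{equation}\label{cara}
h^\sharp(x,s)=\min\Big\{\int h\,d\nu\ :\ \M_{\lambda_-(x)}(\nu)=s\Big\},
\end{equation}
and the minimum is attained by a measure with at most two atoms. The function $h^\sharp$ is continuous, since taking convex envelopes on an interval preserves continuity and does not increase uniform distances. It is nondecreasing in $s$, since the envelope in (\ref{hsharp}) is convex, nonnegative and zero at the origin.

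\begin{theorem}\label{T2}
Assume (H1)--(H4), and let $\eps_n\ge0$, $\eps_n\to0$.
\begin{itemize}
\item[(i)] If $u_n\in\U$ and $S_{\eps_n}u_n\Gto u$, then $u\in\U$ and $\liminf J_{\eps_n}(u_n)\ge J^\sharp(u)$.
\item[(ii)] For every $u\in\U$ there exist $u_n\in\U$ such that $S_{\eps_n}u_n\Gto u$ and $J_{\eps_n}(u_n)\to J^\sharp(u)$.
\item[(iii)] Problem $(P^\sharp)$ has an optimal control, and
$$\lim_{\eps\to0}\,\inf_\U J_\eps=\inf_\U J_0=\min_\U J^\sharp .$$
If $u_n$ is optimal for $(P_{\eps_n})$, then along a subsequence $S_{\eps_n}u_n\Gto u^*$, where $u^*$ is optimal for $(P^\sharp)$.
\item[(iv)] A control $u$ is optimal for $(P_0)$ if and only if it is optimal for $(P^\sharp)$ and $h^\sharp(x,u(x))=h(u(x))$ a.e. in $\omega$. In particular, $(P_0)$ has an optimal control if $h\circ r_{\lambda_-(x)}^{-1}$ is convex for all $x\in\omega$. This is the case whenever $q_1\ge0$ in $\omega$.
\end{itemize}
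\end{theorem}

\begin{proof}
By Lemma \ref{L2}, $\Phi$ is continuous, so in (i) and (ii) only the control cost needs attention.

(i) Pass to a subsequence that realizes the lower limit and for which $v_n=S_{\eps_n}u_n$ generates a Young measure $\nu$. Since
$$\int_{\R^d\setminus\omega}v_n\le M_0\|S_{\eps_n}1_\omega-1_\omega\|_{L^1}\longrightarrow0,$$
we have $\nu_x=\delta_0$ outside $\omega$, and $u\in\U$ by (\ref{bounds}). Jensen's inequality gives $\int_\omega h(u_n)\ge\int_\omega h(v_n)$. By (\ref{cara}), (\ref{bounds}) and the monotonicity of $h^\sharp$,
$$\lim_{n\to\infty}\int_\omega h(v_n)=\int_\omega\!\int h\,d\nu_x\,dx\ge\int_\omega h^\sharp\big(x,\M_{\lambda_-(x)}(\nu_x)\big)\,dx\ge\int_\omega h^\sharp(x,u)\,dx .$$

(ii) By Filippov's lemma, choose measurably a minimizer $\nu_x$ with at most two atoms in (\ref{cara}), for $s=u(x)$. Theorem \ref{T1} provides $u^k\in\U$ with $u^k\Gto u$ and $\int_\omega h(u^k)\to\int_\omega h^\sharp(x,u)$. For fixed $k$ we have $S_{\eps_n}u^k\to u^k$ in $L^1$, and so $S_{\eps_n}u^k\Gto u^k$. Take $u_n=u^{k(n)}$, with $k(n)\to\infty$ slowly enough.

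(iii) By (i) and (ii), the function equal to $J^\sharp$ on $\U$ and to $+\infty$ elsewhere is the $\Gamma$-limit on $\V$ of the functions $v\mapsto\inf\{J_{\eps_n}(u):S_{\eps_n}u=v\}$. As $\V$ is compact and metrizable, the limit has a minimum, the infima converge to it, and limit points of minimizers are minimizers. The choice $\eps_n=0$ gives the statement about $J_0$.

(iv) The equivalence follows from (iii) and $h^\sharp\le h$. If $q_1\ge0$, then $\lambda_-\ge0$ and $r_{\lambda_-}^{-1}(y)=y/(1-\lambda_-y)$ is convex. Its composition with the convex nondecreasing function $h$ is convex.
\end{proof}

The drift has no influence on $h^\sharp$. The least price is achieved with two values of the control, arranged in layers normal to a direction in which the relative decrease of the variance is largest.

\section{The maximum principle}

\begin{theorem}[Maximum Principle]\label{T3}
Assume (H1)--(H4). Let $u^*$ be optimal for $(P^\sharp)$, and put $\Sigma=\int_0^T\rho^{u^*}L'p^{u^*}dt\in L^1$. Then, for a.e. $x\in\omega$,
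$$u^*(x)\in\argmin_{s\in[0,M_0]}\Big\{h^\sharp(x,s)+\frac{1+\lambda_-(x)u^*(x)}{1+\lambda_-(x)s}\,\big(s-u^*(x)\big)\,\Sigma(x)\Big\}.$$
If $u^*$ is optimal for $(P_0)$, the same holds with $h(s)$ in place of $h^\sharp(x,s)$.
\end{theorem}

\begin{proof}
Fix $s\in[0,M_0]$ and a measurable set $E\subset\omega$. For $\tau\in(0,1)$, define $u_\tau\in\U$ by $u_\tau=u^*$ outside $E$ and
$$r_{\lambda_-}(u_\tau)=(1-\tau)\,r_{\lambda_-}(u^*)+\tau\,r_{\lambda_-}(s)\quad\text{in }E.$$
By (\ref{hsharp}), $h^\sharp(x,u_\tau)-h^\sharp(x,u^*)\le\tau\,(h^\sharp(x,s)-h^\sharp(x,u^*))$ in $E$. As $\tau\to0$,
$$\frac{u_\tau-u^*}{\tau}\longrightarrow1_E\,\frac{1+\lambda_-u^*}{1+\lambda_-s}\,(s-u^*)\quad\text{uniformly},$$
and $\rho^{u_\tau}\wto\rho^{u^*}$ by Lemma \ref{L2}. Divide the inequality $J^\sharp(u_\tau)-J^\sharp(u^*)\ge0$ by $\tau$ and use (\ref{incr}). In the limit,
$$\int_E\Big[h^\sharp(x,s)-h^\sharp(x,u^*)+\frac{1+\lambda_-u^*}{1+\lambda_-s}\,(s-u^*)\,\Sigma\Big]dx\ge0 .$$
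Since $E$ is arbitrary, the first claim follows by letting $s$ run through a countable dense set. The second follows from Theorem \ref{T2}(iv) and $h\ge h^\sharp$.
\end{proof}

Formally replacing the kernel by a Dirac mass in the maximum principle of \cite{AD} gives this formula for $h$, but without the quotient. The quotient is the factor by which the density changes inside a thin, optimally oriented layer where $u^*$ is replaced by $s$.

\section{An application to hedging}

Let $X$ be a vector of $d$ discounted positions with no drift. A hedging rule of intensity $u(x)$ changes their covariance from $q_0$ to $q_0+u(x)q_1$, where $q_0,q_1$ are constant. The matrix $q_1$ may be indefinite, since a hedge can reduce one exposure and increase another. The cost has a proportional and a quadratic part:
\begin{equation}\label{LQ}
h(s)=\beta s+\frac\alpha2s^2,\qquad\alpha,\beta\ge0,\quad\alpha+\beta>0 .
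\end{equation}
In this model the sufficient condition of Theorem \ref{T2}(iv) is also necessary.

\begin{theorem}\label{T4}
Let $b=0$, let $q_0,q_1$ be constant matrices satisfying (H2), and let $h$ be given by (\ref{LQ}). Fix $T$ and $\omega$. Problem $(P_0)$ has an optimal control for all $\rho_0,G,G_T$ satisfying (H3) if and only if
\begin{equation}\label{thr}
\alpha q_0+(3\alpha M_0+2\beta)\,q_1\ge0 .
\end{equation}
\end{theorem}

For a quadratic cost, (\ref{thr}) means $q_0+M_0q_1\ge\frac23q_0$: the hedge cannot remove more than one third of the variance of any linear combination of the positions. For a proportional cost it means $q_1\ge0$.

\begin{proof}
Put $\mu=-\lambda_-$, $a(s)=1-\mu s$ and $r(s)=s/a(s)$. The derivative of $h\circ r^{-1}$ at the point $r(s)$ is
$$k(s)=a(s)^2(\beta+\alpha s),\qquad\text{and}\qquad k'(s)=a(s)(\alpha-2\mu\beta-3\alpha\mu s).$$
So $h\circ r^{-1}$ is convex exactly when $\mu(3\alpha M_0+2\beta)\le\alpha$, which is (\ref{thr}). In that case Theorem \ref{T2}(iv) gives existence.

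Assume now that (\ref{thr}) fails. Then $\mu>0$, and $h\circ r^{-1}$ is convex on a possibly empty initial interval and strictly concave afterwards. The slope of its chord from $r(s)$ to $r(M_0)$ exceeds $k(s)$ by
$$a(s)(M_0-s)\Big[\frac\alpha2(1-\mu M_0)-\mu\beta-\alpha\mu s\Big].$$
Set
$$s_0=\max\Big\{0,\frac{1-\mu M_0}{2\mu}-\frac\beta\alpha\Big\}<M_0\qquad(s_0=0\text{ if }\alpha=0).$$
It follows that $H=(h\circ r^{-1})^{**}$ equals $h\circ r^{-1}$ on $[0,r(s_0)]$ and is affine on $[r(s_0),r(M_0)]$, and that
$$h^\sharp(s)=H(r(s))<h(s)\qquad\text{for }s_0<s<M_0 .$$
If $s_0=0$, then $H'$ is a positive constant. If $s_0>0$, then $H'(r(s))=k(\min\{s,s_0\})$ and $k'>0$ on $[0,s_0]$.

Choose $\psi_1,\psi_2\in C_c^\infty(\omega;[0,1])$, with $\psi_2\not\equiv0$ and $\psi_1=1$ on the support of $\psi_2$, and let
$$u^*=s_0\psi_1+\tfrac12(M_0-s_0)\psi_2 .$$
We construct data for which $u^*$ is the only optimal control of $(P^\sharp)$. Since $h^\sharp(u^*)<h(u^*)$ where $\psi_2>0$, Theorem \ref{T2}(iv) then shows that $(P_0)$ has no optimal control.
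\vspace{2mm}

\emph{Step 1: the data.} Let $y^*=r(u^*)$ and $k^*=H'(y^*)\ge0$. The function $k^*$ is smooth, because $\min\{u^*,s_0\}=s_0\psi_1$. If $\beta>0$, then $k^*>0$, and we put $\chi=0$. If $\beta=0$, then $s_0>0$, and we take a smooth $\chi:\R^d\to[0,1]$ equal to $1$ where $\psi_1\le1/4$ and to $0$ where $\psi_1\ge1/2$. In both cases $k^*+\eta\chi>0$ for every $\eta>0$, and there is $\alpha_0>0$ such that
\begin{equation}\label{breg}
H(y)-H(y^*)\ge k^*(y-y^*)+\alpha_0\chi\,(y-y^*)^2,\qquad y\in[0,r(M_0)].
\end{equation}
The number $\eta$ will be fixed in Step 2.

Call a function admissible if it is smooth, positive and equal to $|x|^{-d-1}$ for large $|x|$. Choose admissible $f^*$ and $P$ such that
\begin{equation}\label{choice}
f^*=\sqrt{k^*+\eta\chi},\qquad L'P=-\frac{k^*}{a(u^*)f^*}\qquad\text{in }\omega .
\end{equation}
To find $P$, note that $L'$ is a nonzero operator with constant coefficients, so it has a fundamental solution by the Malgrange-Ehrenpreis theorem. We convolve it with a smooth compactly supported extension of the right-hand side, add a large constant, and modify the result away from $\overline\omega$.

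The function $m^*=f^*/a(u^*)$ is also admissible. Let $L^*_v$ denote the formal adjoint of $L_v$. For large $\kappa\ge\max\{1,\kappa_0\}$, the functions
$$F=\kappa m^*-L_{u^*}^*m^*,\qquad G=e^{-\kappa t}(\kappa P-L_{u^*}P),\qquad G_T=e^{-\kappa T}P$$
are positive, and $p^{u^*}=e^{-\kappa t}P$.

The coefficients of $L^*_{u^*}$ are smooth, and constant outside a compact set. Its semigroup $\mathcal T(t)$ therefore preserves positivity and mass, and is bounded on each $H^j$ uniformly for $t\le T$. For large $\kappa$, the series
$$\rho_0=\sum_{j\ge0}\big(e^{-\kappa T}\mathcal T(T)\big)^jF$$
converges in $L^1\cap H^{d+6}$. We have $\rho_0>0$, $\|\rho_0\|_{H^{d+6}}\le C\kappa$ and $\rho_0-e^{-\kappa T}\rho^{u^*}(T)=F$. We need not normalize $\rho_0$, since dividing it by its mass and multiplying $G,G_T$ by the same number does not change $\Phi$.
\vspace{2mm}

\emph{Step 2: a coercive quantity.} Let $u\in\U$. For the rest of this proof, set
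$$m=\int_0^Te^{-\kappa t}\rho^u\,dt,\qquad w=um,\qquad f=m-\mu w,\qquad y=r(u),$$
so that $w=yf$. By (\ref{weak}), $\kappa m-L_u^*m=\rho_0-e^{-\kappa T}\rho^u(T)$. For $u=u^*$, Lemma \ref{L1} then gives $m=m^*$ and $f=f^*$.

Let the prefix $\delta$ denote the value of a quantity at $u$ minus its value at $u^*$, and put $E=e^{-\kappa T}\delta\rho(T)\in H^{-1}$. Then
\begin{equation}\label{diff}
L_0\delta m+L'\delta w=\kappa\,\delta m+E .
\end{equation}
Since $\delta m=\delta f+\mu\,\delta w$, this reads
$$\widehat{\delta f}=-\ell\,\widehat{\delta w}-\frac{2\hat E}{2\kappa+q_0\xi\cdot\xi},\qquad\ell(\xi)=\frac{2\kappa\mu+(q_1+\mu q_0)\xi\cdot\xi}{2\kappa+q_0\xi\cdot\xi}.$$
As $q_1+\mu q_0\ge0$ and $\mu>0$, we have $c(1+|\xi|^2)^{-1}\le\ell(\xi)\le C$ uniformly in $\kappa\ge1$. With $\E=\int\ell\,|\widehat{\delta w}|^2d\xi$, we obtain
\begin{align}
\|\delta f\|_{L^2}+\|\delta m\|_{H^{-1}}+\|\delta w\|_{H^{-1}}&\le C_1\big(\E^{1/2}+\|E\|_{H^{-1}}\big),\label{e1}\\
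-\int\delta f\,\delta w&\ge\E-C_1\E^{1/2}\|E\|_{H^{-1}},\label{e2}
\end{align}
where $C_1$ depends only on $q_0$ and $q_1$. We fix $\eta=\alpha_0/(4C_1^2)$. From now on, constants are independent of $\kappa$ and $u$.
\vspace{2mm}

\emph{Step 3: the term $E$ is negligible.} Let $\theta=\psi\rho^{u^*}/m^*$, where $\psi\in C_c^\infty$ equals $1$ in $\omega$. By Sobolev's embedding, $\theta$ and $\partial_t\theta$ are bounded by $C\kappa$ in $L^\infty(0,T;W^{3,\infty})$.

Given $g$ with $\|g\|_{H^1}\le1$, let $\varphi$ solve $\partial_t\varphi+L_u\varphi=0$, $\varphi(T)=g$. By Lemma \ref{L1}, $\|\varphi\|_\W\le C$. We use (\ref{weak}) for $u$ and $u^*$, together with $m^*(u-u^*)=\delta w-u\,\delta m$ and $-uL'\varphi=\partial_t\varphi+L_0\varphi$. This gives
\begin{align*}
\langle\delta\rho(T),g\rangle&=\int_{Q_T}\theta\,m^*(u-u^*)L'\varphi\\
&=\int_{Q_T}\theta\,\big[\delta m\,\partial_t\varphi+\delta m\,L_0\varphi+\delta w\,L'\varphi\big].
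\end{align*}
The function $\int_0^T\theta\,\partial_t\varphi\,dt$ is bounded by $C\kappa$ in $H^1$, as an integration by parts in time shows. The commutators $L_0(\theta\varphi)-\theta L_0\varphi$ and $L'(\theta\varphi)-\theta L'\varphi$ are bounded by $C\kappa$ in $L^2(0,T;H^1)$. Finally, by (\ref{diff}),
$$\int\big[\delta m\,L_0(\theta\varphi)+\delta w\,L'(\theta\varphi)\big]dx=\langle\kappa\,\delta m+E,\theta\varphi\rangle .$$
Consequently,
$$\|E\|_{H^{-1}}\le C\kappa^2e^{-\kappa T}\big(\|\delta m\|_{H^{-1}}+\|\delta w\|_{H^{-1}}+\|E\|_{H^{-1}}\big).$$
By (\ref{e1}), $\|E\|_{H^{-1}}\le o(1)\,\E^{1/2}$ as $\kappa\to\infty$, uniformly in $u$. In view of (\ref{e1}) and (\ref{e2}), we can fix $\kappa$ so that
\begin{equation}\label{e3}
-\int\delta f\,\delta w\ge\frac\E2,\qquad\|\delta f\|_{L^2}^2\le4C_1^2\E,\qquad\forall u\in\U .
\end{equation}

\emph{Step 4: $u^*$ is the only minimizer.} We have $u-u^*=a(u)a(u^*)\delta y$ and $f=a(u)m$. By (\ref{incr}) and (\ref{choice}),
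$$\Phi(u)-\Phi(u^*)=\int_\omega m\,(u-u^*)L'P=-\int_\omega\frac{k^*}{f^*}\,f\,\delta y .$$
Adding (\ref{breg}), we get
$$J^\sharp(u)-J^\sharp(u^*)\ge\int_\omega\Big[\alpha_0\chi\,(\delta y)^2-\frac{k^*}{f^*}\,\delta f\,\delta y\Big].$$
In $\omega$ we have $|k^*/f^*-f^*|=\eta\chi/f^*\le\sqrt{\eta\chi}$. Moreover, $f^*\delta y=\delta w-y\,\delta f$ with $y\ge0$, and $\delta w=0$ outside $\omega$. Young's inequality and (\ref{e3}) give
$$J^\sharp(u)-J^\sharp(u^*)\ge-\int\delta f\,\delta w-\frac\eta{4\alpha_0}\|\delta f\|_{L^2}^2\ge\frac\E4 .$$
If $\E=0$, then $\delta w=\delta f=0$, so $\delta y=0$ and $u=u^*$.
\end{proof}

\section{Diffusion matrices that are not affine in the control}

In \cite{AD} the diffusion matrix may depend nonlinearly on the control. We show that the least price is then not always given by laminates, even of arbitrary rank. Let $b=0$, and let $q(s)$ be smooth, positive definite and independent of $x$. We write $|\cdot|$ for the Frobenius norm and $\langle\cdot\rangle$ for the mean over a period cell.

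A smooth periodic control $u$ has mean cost $\langle h(u)\rangle$. Its effective matrix \cite{BLP} is $\bar q=\langle m\,q(u)\rangle$, where $m$ is the smooth periodic solution to
$$\partial_{ij}(q_{ij}(u)m)=0,\qquad\langle m\rangle=1 .$$
Consider pairs $(A,c)$ consisting of a positive definite matrix and a cost. By (\ref{lam}), layering $(A,c)$ and $(A',c')$ with normal $\xi$ and volume fractions $\theta$, $1-\theta$ produces the pair
\begin{equation}\label{layer}
\big(\tau A+(1-\tau)A',\ \theta c+(1-\theta)c'\big),\qquad\frac\tau{1-\tau}=\frac\theta{1-\theta}\,\frac{A'\xi\cdot\xi}{A\xi\cdot\xi}.
\end{equation}
Let $\mathcal L$ be the smallest closed set that contains all pairs $(q(s),h(s))$ and is stable under (\ref{layer}). It is compact, and every matrix in the convex hull of $q([0,M_0])$ occurs in it.

\begin{theorem}\label{T5}
Let $d\ge3$, and let $h$ be as in (H4) and strictly increasing. There exist a smooth curve $q(s)$ of symmetric matrices, with $|q(s)-I|\le1/2$, and a smooth periodic control $u:\R^d\to[0,M_0]$ with effective matrix $\bar q$, such that
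$$\langle h(u)\rangle<\min\{c\ :\ (\bar q,c)\in\mathcal L\}.$$
\end{theorem}

\begin{proof}
Call a function on symmetric matrices rank-one convex if it is convex in all directions $\xi\otimes\xi$.

\emph{Step 1.} We need a smooth rank-one convex function $F$, with $F(0)=0$ and $|D^2F|\le1$, and a smooth periodic $\zeta$ with $\langle F(D^2\zeta)\rangle<0$. This is a symmetric version of \v{S}ver\'ak's construction \cite{Sv}, for which we claim no novelty; see also \cite{ABGP}.

Let $\xi_1,\dots,\xi_4$ be the vectors $e_1,e_2,e_3,e_1+e_2+e_3$, and let $E_i=\xi_i\otimes\xi_i$. The only rank-one matrices in the span of the $E_i$ are their multiples. On this span define
$$g\Big(\sum_it_iE_i\Big)=-\prod_i\vartheta(t_i)+C\sum_i\Theta(t_i).$$
Here $\vartheta\in C_c^\infty(\R)$ satisfies $\vartheta(t)=t$ for $|t|\le2$. The function $\Theta$ is smooth and convex, vanishes on $[-1,1]$, and has $\Theta''=1$ for $|t|\ge2$. For large $C$, the function $g$ is convex in each $t_i$, and its Hessian is bounded. For $\zeta=-\sum_i\cos(\xi_i\cdot x)$,
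$$\langle g(D^2\zeta)\rangle=-\Big\langle\prod_i\cos(\xi_i\cdot x)\Big\rangle=-\frac18 .$$
Let $\pi$ be the orthogonal projection onto the span, and consider
$$F_0(Y)=g(\pi Y)+\epsilon|Y|^2+N|Y-\pi Y|^2 .$$
Fix $\epsilon>0$ so small that $\langle F_0(D^2\zeta)\rangle<0$. If $Z=\xi\otimes\xi$ has norm one and is close enough to the span, then it is close to a multiple of some $E_i$, and $D^2g(\pi Z,\pi Z)\ge-\epsilon$. For the remaining $Z$, the last term dominates when $N$ is large. Thus $F_0$ is rank-one convex, and we take for $F$ a small positive multiple of it.
\vspace{2mm}

\emph{Step 2.} For a large number $n$, put
$$R(Y)=n\tr Y+(\tr Y)^2-|Y|^2+F(Y).$$
The terms added to $F$ are affine along rank-one lines and have mean zero on periodic Hessians. Hence $R$ is rank-one convex, $R(0)=0$, and $\langle R(D^2\zeta)\rangle=-\eta$ for some $\eta>0$. Call a pair $(A,c)$ good if
$$R(Y)\le c\qquad\text{whenever}\qquad A:(nI+Y)=nd .$$

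This property is preserved when $c$ is increased, and under limits with positive definite $A$. It is also preserved by (\ref{layer}). Indeed, let $Y$ satisfy the constraint for $\tau A+(1-\tau)A'$. Choose $t,t'$ so that $Y+t\,\xi\otimes\xi$ and $Y+t'\xi\otimes\xi$ satisfy the constraints for $A$ and $A'$, respectively. The formula for $\tau$ gives $\theta t+(1-\theta)t'=0$, and rank-one convexity gives $R(Y)\le\theta c+(1-\theta)c'$.

For $Y_x=D^2\zeta(x)$, define
$$A(x)=\frac{nd\;DR(Y_x)}{DR(Y_x):(nI+Y_x)},\qquad c(x)=R(Y_x).$$
Since $DR(Y_x)=nI+O(1)$, we can fix $n$ so that $|A(x)-I|\le1/2$ for all $x$. If $A(x):Z=0$, then $|\tr Z|\le|Z|/2$, and at every point
$$D^2R(Z,Z)\le2(\tr Z)^2-2|Z|^2+|Z|^2\le0 .$$
So $R$ is concave on the hyperplane $A(x):(nI+Y)=nd$, and $Y_x$ is a critical point of its restriction. Therefore $(A(x),c(x))$ is good.
\vspace{2mm}

\emph{Step 3.} Given $\delta>0$, divide the cell into cubes $D_1,\dots,D_J$, $J\ge2$, on which $A$ and $c$ oscillate by at most $\delta$. Choose $x_j\in D_j$ and distinct numbers $c_j\in(c(x_j),c(x_j)+\delta)$, labelled in increasing order. Let $\ell$ be the increasing affine function with $\ell(0)=c_1$ and $\ell(h(M_0))=c_J$, and define $s_j$ by $\ell(h(s_j))=c_j$.

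Let $q$ be a smooth curve that equals $A(x_j)$ on $[s_j,s_{j+1}-\delta']$ and moves along a segment to $A(x_{j+1})$ on $[s_{j+1}-\delta',s_{j+1}]$. For small $\delta'$, each $q(s)$ is a convex combination of matrices $A(x_j)$ with $c(x_j)\le\ell(h(s))$. By Step 2, $(q(s),\ell(h(s)))$ is good for every $s$. Hence $(A,\ell(c))$ is good for every $(A,c)\in\mathcal L$.

Let $u$ be a mollification of the periodic step function $\sum_js_j1_{D_j}$, so close to it that
$$\langle|q(u)-A|^2\rangle^{1/2}\le2\delta,\qquad\ell(\langle h(u)\rangle)\le-\eta+3\delta .$$
Its invariant density satisfies $\Delta m=-\partial_{ij}((q(u)-I)_{ij}m)$. By Parseval's identity, $\langle(m-1)^2\rangle\le\frac14\langle m^2\rangle$, so $\langle m^2\rangle\le4$. Since $\langle m\,q(u):D^2\zeta\rangle=0$ and $A(x):(nI+Y_x)=nd$,
$$n\tr\bar q-nd=\big\langle m\,(q(u)-A):(nI+D^2\zeta)\big\rangle=O(\delta).$$
Thus $\bar q:(nI+tI)=nd$ for some $t=O(\delta)$. It follows that every $(\bar q,c)\in\mathcal L$ satisfies $\ell(c)\ge R(tI)\ge-C\delta$, with $C$ independent of $\delta$. For small $\delta$, this is larger than $\ell(\langle h(u)\rangle)$.
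\end{proof}

\section{Final comments and further directions}

The Bessel kernel satisfies (H4). Theorem \ref{T2} therefore covers $S_\eps=(I-\eps^2\Delta)^{-1}$, the rescaled form of the smoothing in \cite{AD2}, for controls in $\U$.

For variable coefficients and general $h$, the proof of Theorem \ref{T2} shows that the convexity of $h\circ r^{-1}_{\lambda_-(x)}$ for all $x\in\omega$ is equivalent to lower semicontinuity of the control cost along $G$-convergent sequences in $\U$. We have proved that its failure leads to nonexistence only in the setting of Theorem \ref{T4}.

Time-dependent coefficients are not treated. There a single pattern has to serve a whole family of operators, and Theorem \ref{T1} does not describe their joint limits.

Theorem \ref{T5} concerns the periodic cell problem and leaves the plane open. Another open case lies between Theorems \ref{T2} and \ref{T5}: the matrices $q(s)$ belong to one segment, but the drift is not affine along it. An example is $q=q_0+s^2q_1$, $b=b_0+sb_1$. We do not know whether laminates give the least price there.

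\begin{thebibliography}{99}

\bibitem{ABGP} A. Agazzi, G. Bruno, A. Guerra, F. Pasqualotto, Morrey's problem in $\R^{2\times4}$ and $\R^{3\times3}_{\rm sym}$, arXiv:2608.12298.

\bibitem{ACD} T. Alberico, C. Capozzoli, L. D'Onofrio, $G$-convergence for non-divergence second order elliptic operators in the plane, Differential Integral Equations 26 (2013), 1127--1138.

\bibitem{AD} \c{S}.-L. Ani\c{t}a, L. Di Persio, Nonlocal stochastic optimal control for diffusion processes: existence, maximum principle and financial applications, arXiv:2503.05912.

\bibitem{AD2} \c{S}.-L. Ani\c{t}a, L. Di Persio, A nonlocal stochastic optimal control with elliptic-type smoothing, arXiv:2610.10029.

\bibitem{BLP} A. Bensoussan, J.-L. Lions, G. Papanicolaou, Asymptotic Analysis for Periodic Structures, North-Holland, 1978.

\bibitem{Bo} P. Bogdan, On fourteen problems in the theory of composites, arXiv:2611.29402.

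\bibitem{BE} H. Brezis, L. C. Evans, A variational inequality approach to the Bellman-Dirichlet equation for two elliptic operators, Arch. Rational Mech. Anal. 71 (1979), 1--13.

\bibitem{CTW} S. Chen, N. S. Trudinger, X.-J. Wang, Sharp maximum estimates for linear uniformly elliptic equations with measurable coefficients, arXiv:2610.23596.

\bibitem{FS} E. B. Fabes, D. W. Stroock, The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations, Duke Math. J. 51 (1984), 997--1016.

\bibitem{GST} X. Guo, T. Sprekeler, H. V. Tran, Characterizations of diffusion matrices in homogenization of elliptic equations in nondivergence-form, arXiv:2201.01974.

\bibitem{Kr} N. V. Krylov, $G$-convergence of elliptic operators in nondivergence form, Math. Notes 37 (1985), 290--292.

\bibitem{Mi} G. W. Milton, The Theory of Composites, Cambridge University Press, 2002.

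\bibitem{MT} F. Murat, L. Tartar, Calculus of variations and homogenization, in: Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997, 139--173.

\bibitem{Na} N. Nadirashvili, Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 24 (1997), 537--550.

\bibitem{Sp} T. Sprekeler, Homogenization of nondivergence-form elliptic equations with discontinuous coefficients and finite element approximation of the homogenized problem, arXiv:2305.19833.

\bibitem{Sv} V. \v{S}ver\'ak, Rank-one convexity does not imply quasiconvexity, Proc. Roy. Soc. Edinburgh Sect. A 120 (1992), 185--189.

\bibitem{Ta} L. Tartar, Compensated compactness and applications to partial differential equations, in: Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV, Pitman, 1979, 136--212.

\bibitem{ZS} V. V. Zhikov, M. M. Sirazhudinov, On $G$-compactness of a class of nondivergence elliptic operators of second order, Izv. Akad. Nauk SSSR Ser. Mat. 45 (1981), 718--733.

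\end{thebibliography}

\end{document}
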